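# Honest Inference for Optimal Treatment Regimes in High Dimension with an Arbitrary Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simultaneous confidence intervals for the sparse index that determines the optimal treatment regime in a randomized trial. Wu, Wang and Fu proved honest bootstrap inference for this index, assuming a three times differentiable link, a sparse inverse information matrix, strong identification and sparsity $s=o(n^{1/16})$. We construct intervals that are honest for every bounded measurable link, up to sparsity $\sqrt n$ apart from logarithms. The covariate distribution is unknown and need not be symmetric. It needs a little more than half a derivative in one coordinate, and the same procedure is valid if the link has this smoothness instead. Coverage requires no identification condition. When the index is identified, the coverage is asymptotically exact and the intervals have parametric length. Lower bounds show that neither the sparsity exponent nor the smoothness exponent $1/2$ can be improved, even if the link and the covariate distribution are assumed smooth simultaneously.

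## 1 Introduction

A trial that records many baseline variables raises the question of which of them matter for the choice of treatment. Jeng et al. (2018) gave high-dimensional confidence intervals for a linear treatment effect. A more flexible model writes the effect as $f_0(X^T\beta_0)$, with an unknown link $f_0$ (Song et al., 2017). We take $\beta_0\in\mathbb R^p$ to be $s$-sparse. The optimal regime treats when $f_0(X^T\beta_0)>0$, so a group $\mathcal G$ of covariates can be ignored if its coefficients vanish.

Wu, Wang and Fu (2023), henceforth WWF, proved that a multiplier bootstrap for a debiased estimator gives simultaneous intervals for $\{\beta_{0j}:j\in\mathcal G\}$, uniformly in $\beta_0$. Their Theorem 3 needs a bandwidth $h\gtrsim(s\log p/n)^{1/5}$ with $sh^3\sqrt{n\log p}\to0$, which forces
$$s^{16}\log^{11}p=o(n).$$
It also assumes three derivatives of $f_0$, smooth conditional moments of the covariates, and a nondegenerate information matrix with sparse inverse. Thus it does not cover an effect that jumps at a threshold, or a trial with weak or no effect heterogeneity.

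Other high-dimensional results admit rough links by restricting the design. Eftekhari et al. (2021) allow discontinuous links. They assume elliptical covariates, a nonzero correlation between response and index, and a known covariance or a sparse precision row. Bellec (2022) and Sawaya et al. (2024) work with Gaussian designs. Cui et al. (2024) allow general designs, but assume two derivatives of the link and a minimum signal condition on the index. We know of no earlier root-$n$ intervals for a high-dimensional index that allow both an arbitrary link and an unknown nonelliptical design.

We give one procedure that works under either of two conditions, with any $\kappa\in(1/2,1]$:

* **(D)** Shifting the first covariate by $t$ moves the law of $X$ by at most $M|t|^\kappa$ in Hellinger distance. The link is any bounded measurable function.
* **(L)** The link is bounded and satisfies $|f_0(t)-f_0(t')|\le M|t-t'|^\kappa$. No smoothness of the design is required.

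The user need not know which one holds. For a fixed group, the sparsity requirement is $s\log(pn)\log^4n=o(\sqrt n)$, and exponentially large groups are allowed. Uniformly over the index, the link and the design, our intervals $\mathrm{CI}_j$ satisfy
$$P(\beta_{0j}\in \mathrm{CI}_j\text{ for all }j\in\mathcal G)\ge1-\alpha-o(1).$$
Under an identification condition the probability tends to $1-\alpha$, and the length is $O(\sqrt{\log(2|\mathcal G|)/n})$. No inverse matrix is assumed sparse.

We also show that $1/2$ is the threshold. If (D) and (L) both hold with $\kappa\in[1/4,1/2)$, root-$n$ inference fails once $s\log p\gg n^{1-1/(4\kappa)}$, a smaller power than $\sqrt n$.

The construction builds on the balancing weights of Javanmard and Montanari (2014), Armstrong and Kolesár (2018) and Hirshberg and Wager (2021). That approach needs a small class of regression functions and is suited to case (L). In case (D) the class is too large to balance, or even to estimate consistently. We therefore compute the weights from covariates blurred by Gaussian noise, so that the rough part of the link acts as noise. The remaining bias is controlled by an initial estimator fitted at all finer scales at once. Adding noise to preserve randomness for inference goes back at least to Tian and Taylor (2018). Our bias bound is a commutator estimate in the spirit of Constantin et al. (1994).

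These gains have a cost. The procedure uses global nonconvex optimization, and we claim neither polynomial running time nor semiparametric efficiency. Our assumptions are also not nested with those of WWF; see Section S1.

Section 2 describes the method, Section 3 states the results, and Section 4 lists open questions. The regularity conditions and all proofs are in the supplementary material that follows the references.

## 2 Methodology

### 2.1 A Semiparametric Framework

We observe $2n$ independent copies of $(X,A,Y)$. Here $X=(x_1,\dots,x_p)^T$, $Z=(x_2,\dots,x_p)^T$, the treatment $A\in\{0,1\}$ is a fair coin independent of $X$, and
$$E(Y\mid X,A)=g(X)+(A-1/2)f_0(X^T\beta_0),\qquad\beta_{01}=1 .$$
As in Tian et al. (2014) and WWF, we use $\tilde Y=2(2A-1)Y$, which satisfies
$$\tilde Y=f_0(X^T\beta_0)+\tilde\epsilon,\qquad E(\tilde\epsilon\mid X)=0 .$$

The inputs of the procedure are $M\ge1$, $\kappa\in(1/2,1]$, a sparsity bound $s\ge2$, and a nonrandom set
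$$\mathbb B\subseteq\{\beta:\beta_1=1,\ \|\beta\|_0\le s,\ \|\beta\|_2\le M\},$$
by default the whole right side. Put
$$\ell=\log n,\qquad h=n^{-1/(2\kappa+1)},\qquad\rho^2=\frac{s\log(pn)+\ell^5/h}{n},\qquad\eta=\ell^3\rho^2 .$$
Since $h^{2\kappa}=1/(nh)$, we have $h\le h^\kappa\le\rho\,\ell^{-5/2}$.

Let $\mathcal T$ consist of the pairs $\tau=(f,\beta)$ with $\beta\in\mathbb B$, where $f$ is Borel, bounded by $M$, and constant on each of $(-\infty,-\ell]$ and $[\ell,\infty)$. Write $\tau(y)=f(y^T\beta)$ and $\beta(\tau)=\beta$. Let $\mathcal T_L\subset\mathcal T$ consist of the pairs whose link satisfies (L).

For an independent $\xi\sim N(0,1)$ and $u\ge0$, define
$$X^u=X+u\xi e_1,\qquad S_uF(y)=E\,F(y+u\xi e_1).$$
Then $S_u\tau(y)=(f*\phi_u)(y^T\beta)$, where $\phi_u$ is the $N(0,u^2)$ law. Each observation receives its own $\xi_i$. The symbols $P_n$ and $P_n'$ denote averages over $i\le n$ and $i>n$.

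### 2.2 Multiscale Estimation

Let $h_k=2^{-k}h$ for $0\le k\le K=\lceil\log_2n\rceil$, and define
$$Q_n(\tau)=\sum_{k=0}^K2^{-k}P_n'\{\tilde Y-S_{h_k}\tau(X^{h_k})\}^2 .$$
Choose $\hat\tau=(\hat f,\hat\beta)\in\mathcal T$ with
$$Q_n(\hat\tau)<\inf_{\mathcal T}Q_n+\ell^{3/2}\rho^2, \tag{1}$$
and take it from $\mathcal T_L$ whenever possible. On the other half of the sample, define
$$\hat d(\tau,\tau')^2=P_n\{S_h(\tau-\tau')(X^h)\}^2,\qquad\mathcal N=\{\tau\in\mathcal T:\hat d(\tau,\hat\tau)<\ell\rho\}.$$

### 2.3 Inference on the Optimal Decision Rule

Let $\mathcal W=\{w\in\mathbb R^n:\max_i|w_i|\le\ell,\ P_nw^2\ge1/\ell\}$. For $j\ge2$, consider the constraints
$$\big|P_n\{w\,S_h(\tau-\hat\tau)(X^h)\}-\{\beta_j(\tau)-\hat\beta_j\}\big|\le\eta\quad\text{for all }\tau\in\mathcal N, \tag{2}$$
$$\big|P_n\{w\,(\tau-\hat\tau)(X)\}-\{\beta_j(\tau)-\hat\beta_j\}\big|\le2\eta\quad\text{for all }\tau\in\mathcal N\cap\mathcal T_L. \tag{3}$$

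*Step 1.* Let $\hat w_j$ minimize $P_nw^2$ over $\mathcal W$ subject to (2).

*Step 2.* If $\hat\tau\in\mathcal T_L$ and Step 1 returns weights that violate (3), replace them by a minimizer of $P_nw^2$ over $\mathcal W$ subject to (3).

Call $j$ *resolved* if every program invoked for it is feasible. Only blurred functions and Hölder functions enter (1)–(3). These classes are separable, and we take each selection to be a measurable function of the data in its own program.

With residuals $\hat e_i=\tilde Y_i-\hat\tau(X_i)$, the debiased estimator of a resolved coordinate is
$$\tilde\beta_j=\hat\beta_j+P_n(\hat w_j\hat e).$$
Given a nonempty $\mathcal G\subseteq\{2,\dots,p\}$, let $\hat{\mathcal G}$ be its resolved part. Draw independent standard normal multipliers $\zeta_i$. Let $c^*_{1-\alpha}$ be the $(1-\alpha)$ quantile of $\sqrt n\max_{j\in\hat{\mathcal G}}|P_n(\zeta\hat w_j\hat e)|$, with everything except the multipliers held fixed. We report
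$$\mathrm{CI}_j=[\tilde\beta_j\pm c^*_{1-\alpha}/\sqrt n]\quad(j\in\hat{\mathcal G}),\qquad \mathrm{CI}_j=\mathbb R\quad(j\in\mathcal G\setminus\hat{\mathcal G}).$$
Uninformative intervals cannot be avoided when identification may fail (Dufour, 1997).

## 3 Statistical Properties

The conditions are listed in Section S1. Condition (A1) gives boundedness and sub-Gaussian tails, (A2) says that (D) or (L) holds, and (A3) concerns identification. Let $\mathcal P$ be the class of models satisfying (A1)–(A2), and $\mathcal P_{\rm id}$ the subclass that also satisfies (A3).

Constants $c,C$ depend only on $M$ and $\kappa$. "With high probability" means with probability $1-o(1)$, uniformly over the class concerned. Sections 3.1 and 3.2 assume $\eta\to0$.

Replace $f_0(t)$ by $f_0(\max\{-\ell,\min(t,\ell)\})$, keeping $\tilde\epsilon$ fixed. For large $n$ this preserves all conditions, and it changes the sample with probability at most $4ne^{-\ell^2/M^4}$. We may therefore assume $\tau_0=(f_0,\beta_0)\in\mathcal T$.

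### 3.1 Theory for Estimation

Let $d_u(\tau,\tau')^2=E\{S_u(\tau-\tau')(X^u)\}^2$. Whatever the link, the index is a linear functional of the treatment effect up to a quadratic error.

**Lemma 1.** *Assume (A1) and (A3). Let $u\in\{0,h\}$ and let $n$ be large. For each $j\ge2$ there is a function $w_j^u$ such that $w^u_j(X^u)$ has sub-Gaussian norm at most $C$ and second moment at least $c$, and for all $\tau\in\mathcal T$,*
$$\|\beta(\tau)-\beta_0\|_2\le Cd_u(\tau,\tau_0),$$
$$\big|E\{w_j^u(X^u)\,S_u(\tau-\tau_0)(X^u)\}-\{\beta_j(\tau)-\beta_{0j}\}\big|\le C\{d_u(\tau,\tau_0)^2+u^2\}.$$

**Theorem 1.** *Over $\mathcal P$, the following hold with high probability.*

1. *$d_{h_k}(\hat\tau,\tau_0)\le2^{k/2+1}\ell^{3/4}\rho$ for $0\le k\le K$.*
2. *$\tau_0\in\mathcal N$, and $d_h(\tau,\tau_0)\le C\ell\rho$ for all $\tau\in\mathcal N$.*
3. *If (L) holds, then $\hat\tau\in\mathcal T_L$.*

*Remark 1.* Under (A3), these results give $\|\hat\beta-\beta_0\|_2\le C\ell\rho$. The unblurred error $d_0(\hat\tau,\tau_0)$ need not tend to zero. The functions $w_j^u$ are never estimated. They serve only to show that the programs are feasible.

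### 3.2 Theory for Inference

**Lemma 2.** *Over $\mathcal P$, the following hold with high probability.*

1. *If (D) holds, Step 2 is not invoked for any $j$.*
2. *If (A3) holds, every $j$ is resolved and $\max_jP_n\hat w_j^2\le C$.*

**Theorem 2.** *For each model in $\mathcal P$ there are a $\sigma$-field $\mathcal A$ and variables $\varepsilon_1,\dots,\varepsilon_n$ that, given $\mathcal A$, are independent and centered, with variance at least $1/M$ and sub-Gaussian norm at most $C$. With high probability, the weights and the resolved set coincide with $\mathcal A$-measurable ones, and*
$$\max_{j\ \mathrm{resolved}}\big|\tilde\beta_j-\beta_{0j}-P_n(\hat w_j\varepsilon)\big|\le2\eta,\qquad P_n(\hat e-\varepsilon)^2\le C\ell^2\rho^2 .$$

The next theorem is our main result.

**Theorem 3.** *Let $q=\log(2|\mathcal G|)\le n^{1/8}$, and suppose*
$$\big\{s\log(pn)+n^{1/(2\kappa+1)}\log^5n\big\}\,(\log n)^4\sqrt{q/n}\longrightarrow0 . \tag{4}$$
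*Let $\mathcal C_\alpha$ be the event that $\beta_{0j}\in\mathrm{CI}_j$ for all $j\in\mathcal G$.*

1. *Without any identification condition,*
$$\sup_{\mathcal P}\sup_{\alpha\in(0,1)}\big|P(\mathcal C_\alpha)-1+\alpha P(\hat{\mathcal G}\ne\emptyset)\big|\to0 .$$
*In particular, the coverage is at least $1-\alpha-o(1)$.*

2. *Over $\mathcal P_{\rm id}$, with high probability, $\hat{\mathcal G}=\mathcal G$ and $c^*_{1-\alpha}\le C\sqrt{\log(2|\mathcal G|/\alpha)}$ for all $\alpha$. Moreover,*
$$\sup_{\mathcal P_{\rm id}}\sup_{\alpha\in(0,1)}\Big|P\Big(\sqrt n\max_{j\in\mathcal G}|\tilde\beta_j-\beta_{0j}|\le c^*_{1-\alpha}\Big)-(1-\alpha)\Big|\to0 .$$

*Remark 2.* The last display is the conclusion of Theorem 3 of WWF. If $p$ is polynomial in $n$, condition (4) holds for every group and every $\kappa>1/2$ once $s=o(\sqrt n/\log^6n)$. If $\kappa=1$, our rate conditions follow from $s^{16}\log^{11}p=o(n)$. The bound on the length does not involve $s$, so any upper bound on the sparsity that satisfies (4) may be used.

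*Remark 3.* Reject the hypothesis that $\beta_{0j}=0$ for all $j\in\mathcal G$ if some $\mathrm{CI}_j$ excludes zero. By part 1, this test keeps its level when the effect heterogeneity is arbitrarily weak.

### 3.3 Lower Bounds

For $\kappa\in(0,1]$, let $\mathcal P^\cap_\kappa$ be the class satisfying (A1), (A3) and *both* (D) and (L), with the default set $\mathbb B$.

**Theorem 4.** *Let $M$ be large enough in terms of $\kappa$, and let $s\ge2$, $p\ge s^3$ and $p\to\infty$. Consider either of the following cases.*

*(a) $0<\kappa\le1$, $s\log p\le n/\log^2n$, and $\theta_n=s\log p/n$.*

*(b) $1/4\le\kappa<1/2$, $s\log p\le\sqrt n$, and $\theta_n=(s\log p/n^2)^{2\kappa/(4\kappa+1)}$.*

*There are models $P_0\in\mathcal P^\cap_\kappa$ such that every interval for $\beta_{02}$ with coverage at least $1-\alpha-o(1)$, uniformly over $\mathcal P_\kappa^\cap$, satisfies*
$$P_0(\mathrm{length}\ge c\,\theta_n)\ge1-2\alpha-o(1).$$

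*Remark 4.* Part (a) transfers the barrier of Cai and Guo (2017) to our class. It shows that the sparsity in Theorem 3 is optimal up to logarithms. In part (b), $\sqrt n\theta_n\to\infty$ exactly when $s\log p\gg n^{1-1/(4\kappa)}$. Smaller $\kappa$ only weakens the assumptions, up to the value of $M$. Hence root-$n$ inference at all sparsity exponents below $1/2$ is possible if one of (D), (L) holds with $\kappa>1/2$, and impossible if they hold only with $\kappa<1/2$. The larger of the two smoothness exponents decides. For low-dimensional doubly robust functionals it is their sum (Robins et al., 2009).

## 4 Discussions

The boundary case $\kappa=1/2$ remains open, as does the question whether the rate in Theorem 4(b) can be attained. The powers of $\log n$ were chosen to dominate unknown constants and are not meant for practical use. A useful next step would be to find subclasses of rough links for which (1)–(3) have tractable relaxations.

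## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50.

Constantin, P., E, W. and Titi, E. S. (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.* 165.

Cui, S., Guo, X. and Zhang, Z. (2024). Estimation and inference in ultrahigh dimensional partially linear single-index models. arXiv:2404.04471.

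Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65.

Eftekhari, H., Banerjee, M. and Ritov, Y. (2021). Inference in high-dimensional single-index models under symmetric designs. *J. Mach. Learn. Res.* 22.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Jeng, X. J., Lu, W. and Peng, H. (2018). High-dimensional inference for personalized treatment decision. *Electron. J. Stat.* 12.

Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* 57.

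Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

Song, R., Luo, S., Zeng, D., Zhang, H. H., Lu, W. and Li, Z. (2017). Semiparametric single-index model for estimating optimal individualized treatment strategy. *Electron. J. Stat.* 11.

Tian, L., Alizadeh, A. A., Gentles, A. J. and Tibshirani, R. (2014). A simple method for estimating interactions between a treatment and a large number of covariates. *J. Amer. Statist. Assoc.* 109.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* 46.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wu, Y., Wang, L. and Fu, H. (2023). Model-assisted uniformly honest inference for optimal treatment regimes in high dimension. *J. Amer. Statist. Assoc.* 118, 305–314. arXiv:2105.04099.

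---

# Supplementary material

## S1 Regularity Conditions

The Hellinger distance $H(V,V')$ is the $L_2$ distance between the square roots of the densities of $V$ and $V'$.

**(A1)** $\beta_0\in\mathbb B$, and $f_0$ is Borel with $|f_0|\le M$. For unit vectors $v$, $E\exp\{(v^TX)^2/M^2\}\le2$. Almost surely, $E\{\exp(\tilde\epsilon^2/M^2)\mid X\}\le2$ and $E(\tilde\epsilon^2\mid X)\ge1/M$.

**(A2)** At least one of the following holds:

* (D) $H(X,X+te_1)\le M|t|^\kappa$ for all $t$;
* (L) $|f_0(t)-f_0(t')|\le M|t-t'|^\kappa$ for all $t,t'$.

**(A3)** There are an interval $I\subseteq[-M,M]$ and a probability measure $\nu$ on $\mathbb R^{p-1}$ with the following properties.

* (a) The law of $(X^T\beta_0,Z)$ is at least $M^{-1}\mathrm{Leb}_I\otimes\nu$, and $\lambda_{\min}\{\mathrm{Cov}_\nu(Z)\}\ge1/M$.
* (b) Some $a\in C^2(\mathbb R)$ vanishes outside $I$ and satisfies $|a|,|a'|,|a''|\le M$ and $-\int a'f_0=1$.
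* (c) Either (i) under $\nu$, every unit projection $v^TZ$ has a density bounded by $M$, or (ii) the diameter of $\mathbb B$ is at most the constant $\delta_0(M)$ defined in the proof of Lemma 1.

*Remark (a).* Condition (D) holds with $\kappa=1$ if the conditional density of $x_1$ given $Z$ has average Fisher information for location at most $4M^2$. Its dependence on $Z$ is unrestricted, and $Z$ may be discrete.

*Remark (b).* Every fixed bounded link that is not almost everywhere constant satisfies (A3)(b) for some $I$ and $M$, because its distributional derivative is nonzero. For an example of (A3)(a), let $x_1=\mu(Z)+e$, where $e$ is independent of $Z$ with a fixed positive continuous density. Let $E\mu(Z)^2$ be bounded and $\mathrm{Cov}(Z)$ be bounded below. Then $\nu$ can be the law of $Z$ given $|\mu(Z)+Z^T\beta_{0,-1}|\le T$, for a large constant $T$. Condition (c)(i) then holds if $Z$ itself has bounded projection densities. Condition (c)(ii) covers discrete covariates. It parallels the restriction in WWF to solutions in a small fixed ball around $\beta_0$.

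*Remark (c).* We bound the link by a known constant, whereas WWF bound its derivatives and bound the density of the index from below. For smooth links, (A3) is stronger than their lower bound on the information matrix. It is not used in part 1 of Theorem 3.

## S2 Some Useful Definitions and Lemmas

Let $\mathcal X=\{y\in\mathbb R^p:\|y_{-1}\|_2\le pn\}$. This set is invariant under shifts along $e_1$, and $P(X\notin\mathcal X)\le2pe^{-n^2p/M^2}\le Ce^{-n}$. Inserting its indicator changes no sample average with high probability, and changes expectations negligibly. We do so without comment.

Say that a function class has *size* $r$ if it is bounded by $C$ and its sup-norm covering numbers on $\mathcal X$ (or on $\mathcal X\times\mathbb R$) satisfy
$$\log N(\epsilon)\le Cnr^2(r/\epsilon)^{1/\kappa}\qquad(0<\epsilon\le r).$$
Taking differences or squares preserves size. Put $\rho_k^2=\{s\log(pn)+\ell^4/h_k\}/n$. Then $\rho_0\le\rho$ and $\sum_{k\le K}2^{-k}\rho_k^2\le C\rho^2$.

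**Lemma A1.** *The class $S_{h_k}\mathcal T$ has size $\rho_k$, and $\mathcal T_L$ has size $\rho$.*

*Proof.* Let $L=\log(e+1/\epsilon)$ and $u=h_k$. The function $F=f*\phi_u$ satisfies $|F^{(m)}|\le Mu^{-m}\sqrt{m!}$, since the $m$th Hermite polynomial has second moment $m!$. On an interval of length $u$, a Taylor polynomial of degree $CL$ therefore approximates $F$ within $\epsilon/2$. Discretizing its rescaled coefficients costs entropy $CL^2$. On each side of $[-\ell-C\sqrt L,\ell+C\sqrt L]$, the function $F$ is within $\epsilon/2$ of a constant. So the blurred links have entropy at most $C\ell L^3/u$.

The Hölder links have entropy at most $C\ell\epsilon^{-1/\kappa}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). This is at most $C\ell h^{-1}(\rho/\epsilon)^{1/\kappa}$, because $\rho\ge h^\kappa$.

Each of these links is Hölder or has Lipschitz constant at most $Cn^2$. On $\mathcal X$ we have $|y^T(\beta-\beta')|\le pn\|\beta-\beta'\|_2$. A net of $\mathbb B$ with mesh $c\min(\epsilon,1)^2/(pn^3)$ thus suffices, and it costs entropy $Cs\{\log(pn)+L\}$. To finish, use $L\le C\ell+\log(r/\epsilon)$ for $r\ge n^{-1/2}$ and $\epsilon\le r$. ∎

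**Lemma A2.** *Let $(V_i,W_i)$ be independent with $|W_i|\le1$, and let $\mathcal D$ have size $r$, where $nr^2\ge1$. With probability at least $1-Ce^{-nr^2}$, for all $D\in\mathcal D$,*
$$\Big|\frac1n\sum_i\{W_iD(V_i)-EW_iD(V_i)\}\Big|\le Cr(\|D\|+r),\qquad\|D\|^2=\frac1n\sum_iED^2(V_i).$$

*Proof.* Let $D_m$ approximate $D$ in a minimal $2^{-m}r$-net. Bernstein's inequality and a union bound give the claim for $D_0$, and $\|D_0\|\le\|D\|+r$. There are at most $\exp(Cnr^22^{m/\kappa})$ increments $D_{m+1}-D_m$, each bounded by $2^{1-m}r$. By Hoeffding's inequality, all their centered averages are at most $Cr^22^{-m\{1-1/(2\kappa)\}}$, except with probability $2\exp(-nr^22^{m/\kappa})$. Sum over $m$, using $\kappa>1/2$. ∎

In all our applications $nr^2\ge2\log(pn)$, so Lemma A2 can be used simultaneously for all $j$ and $k$.

**Lemma A3.** *Let $V$ satisfy (D), and let $V'=V+u\xi e_1$ with $\xi\sim N(0,1)$ independent of $V$. Suppose $|\Gamma|\le C$ and $E\,\Gamma(y,\xi)=0$ for every fixed $y$. Then*
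$$E\big|E\{\Gamma(V',\xi)\mid V'\}\big|\le Cu^\kappa\big[\{E\,\Gamma^2(V',\xi)\}^{1/2}+u^\kappa\big].$$

*Proof.* We may multiply $\Gamma$ by a sign depending on $y$, so it suffices to bound $E\,\Gamma(V',\xi)$. Let $\pi'$ and $\pi$ be densities of $(V',\xi)$ and $(V,\xi)$. Conditioning on $\xi$ gives $\int(\sqrt{\pi'}-\sqrt\pi)^2\le M^2u^{2\kappa}$. Since $\int\Gamma\pi=0$,
$$\int\Gamma\pi'=2\int\Gamma\sqrt{\pi'}(\sqrt{\pi'}-\sqrt\pi)-\int\Gamma(\sqrt{\pi'}-\sqrt\pi)^2 .$$
Apply the Cauchy–Schwarz inequality to the first term. ∎

We use Lemma A3 with
$$\Gamma^u_F(y,t)=F(y-ute_1)-S_uF(y),$$
for which $\Gamma_F^u(V',\xi)=F(V)-S_uF(V')$. If $F$ is an element of $\mathcal T_L$ or a difference of two elements, then
$$|\Gamma_F^u(y,t)|\le Cu^\kappa(1+|t|). \tag{S1}$$

The last lemma collects published results. Parts (i) and (ii) follow from Proposition 2.1 and Lemma A.1 of Chernozhukov et al. (2017). Part (iii) follows from Proposition 2.1 of Chernozhukov et al. (2022).

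**Lemma A4.** *Let $V_1,\dots,V_n\in\mathbb R^m$ be independent and centered. Suppose $\Sigma=n^{-1}\sum_iEV_iV_i^T$ has diagonal entries at least $1/M$. Let $\Psi$ be the distribution function of $\|N(0,\Sigma)\|_\infty$.*

*(i) If $B\ge1$, $E|V_{ij}|^3\le B$, $EV_{ij}^4\le B^2$ and $Ee^{|V_{ij}|/B}\le2$, then the distribution function of $\|n^{-1/2}\sum_iV_i\|_\infty$ is uniformly within $C\{B^2\log^7(mn)/n\}^{1/6}$ of $\Psi$.*

*(ii) $\Psi$ is Lipschitz with constant $C\sqrt{\log(2m)}$.*

*(iii) Replacing $\Sigma$ by a covariance matrix $\Sigma'$ changes $\Psi$ uniformly by at most $C\log(2m)\max_{j,k}|\Sigma_{jk}-\Sigma'_{jk}|^{1/2}$.*

## S3 Proofs of Results in Section 3.1

**Proof of Lemma 1.** As in average derivative estimation (Powell et al., 1989), we move derivatives from the link to a test function.

By (A3)(b), $|I|\ge M^{-2}$. Hence $\nu$ is at most $M^3$ times the law of $Z$, and its projections are sub-Gaussian. For $u\le|I|/2$ we have $1_I*\phi_u\ge1/3$ on $I$. So $\mathrm{Leb}_I\otimes\nu$ has a density $\Lambda\le3M$ with respect to the law of $((X^u)^T\beta_0,Z)$.

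Fix $\tau=(f,\beta)$. Write $d=d_u(\tau,\tau_0)$, $\Delta=\beta_{-1}-\beta_{0,-1}$ and $W=Z^T\Delta$. Define
$$G(t)=\int a(v)(f*\phi_u)(v+t)\,dv,\qquad\text{so that}\qquad G'(t)=-\int a'(v)(f*\phi_u)(v+t)\,dv$$
and $|G''|\le C$. Define $G_0$ in the same way from $f_0$. Then $G_0'(0)=-\int(a'*\phi_u)f_0=1+O(u)$.

The bound on $\Lambda$ gives
$$\int\!\!\int_I\{(f*\phi_u)(v+W)-(f_0*\phi_u)(v)\}^2\,dv\,d\nu\le3Md^2 .$$
By the Cauchy–Schwarz inequality,
$$\|G(W)-G_0(0)\|_{L_2(\nu)}+\|G'(W)-G_0'(0)\|_{L_2(\nu)}\le Cd. \tag{S2}$$
In particular $|G'(0)-G_0'(0)|\le C(d+\|\Delta\|_2)$. Taylor's formula now gives
$$\|G(W)-G(0)-G_0'(0)W\|_{L_2(\nu)}\le C\|\Delta\|_2(d+\|\Delta\|_2). \tag{S3}$$

*First claim.* Under $\nu$, the standard deviation of $W$ is at least $c\|\Delta\|_2$, and that of $G(W)$ is at most $Cd$. Since $\|\Delta\|_2\le2M$, (S3) yields $\|\Delta\|_2\le C_0(d+\|\Delta\|_2^2)$, with $C_0$ depending only on $M$. Set $\delta_0=1/(2C_0)$. The claim follows under (c)(ii).

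Under (c)(i), we may assume that $d$ is below a small constant, since $\|\Delta\|_2\le2M$. By (S2) and Markov's inequality, $W$ belongs with $\nu$-probability at least $1/2$ to
$$\mathcal S=\{t:|t|\le C,\ |G(t)-G_0(0)|\le Cd,\ G'(t)\ge1/2\}.$$
Cut $[-C,C]$ into a bounded number of intervals on which $G'$ varies by at most $1/4$. On each interval that meets $\mathcal S$ we have $G'\ge1/4$. Hence $\mathcal S$ has Lebesgue measure at most $Cd$. For $\Delta\neq0$, the density of $W$ is at most $M/\|\Delta\|_2$. Thus $1/2\le Cd/\|\Delta\|_2$.

*Second claim.* Let $b_j(z)$ be the coordinate of $\mathrm{Cov}_\nu(Z)^{-1}(z-E_\nu Z)$ that corresponds to $x_j$. Then $E_\nu b_j=0$ and $E_\nu(b_jW)=\beta_j-\beta_{0j}$. Put
$$w_j^u(y)=a(y^T\beta_0)\,b_j(y_{-1})\,\Lambda(y^T\beta_0,y_{-1}).$$
Its sub-Gaussian norm is at most $C$, because $a$ and $\Lambda$ are bounded. By (S3) and the first claim,
$$E\{w_j^u(X^u)S_u(\tau-\tau_0)(X^u)\}=E_\nu\{b_jG(W)\}=\{1+O(u)\}(\beta_j-\beta_{0j})+O(d^2).$$
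This is the second claim, as $u|\beta_j-\beta_{0j}|\le C(u^2+d^2)$.

*Second moment.* We have $E\{w_j^u(X^u)\,a((X^u)^T\beta_0)\,x_j\}=\int a^2$. Also $c\le\int a'^2=-\int aa''\le C(\int a^2)^{1/2}$ by (A3)(b). The Cauchy–Schwarz inequality gives $Ew_j^u(X^u)^2\ge c$. ∎

**Proof of Theorem 1.** For $\tau\in\mathcal T$, write
$$D_k=S_{h_k}(\tau-\tau_0)(X^{h_k}),\qquad \delta_k^2=ED_k^2,\qquad R_k=\tilde Y-S_{h_k}\tau_0(X^{h_k}).$$
Then $Q_n(\tau)-Q_n(\tau_0)=\sum_k2^{-k}P_n'(D_k^2-2R_kD_k)$.

Since $R_k=\tilde\epsilon+\Gamma_{\tau_0}^{h_k}(X^{h_k},\xi)$, we have
$$|ER_kD_k|\le Ch_k^\kappa(\delta_k+h_k^\kappa).$$
Under (L) this follows from (S1). Under (D) it is Lemma A3, applied to $S_{h_k}(\tau-\tau_0)(y)\,\Gamma_{\tau_0}^{h_k}(y,t)$.

We have $|R_k|\le|\tilde\epsilon|+2M$. Truncating $R_k$ at $C\sqrt\ell$ therefore changes no sample value with high probability, and changes expectations by $O(1/n)$. Lemmas A1 and A2 give, for all $\tau$ and $k$,
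$$|P_n'D_k^2-\delta_k^2|\le C\rho_k(\delta_k+\rho_k),\qquad|P_n'R_kD_k-ER_kD_k|\le C\sqrt\ell\,\rho_k(\delta_k+\rho_k).$$
Summing over $k$, with high probability,
$$Q_n(\tau)-Q_n(\tau_0)\ge\frac12\sum_k2^{-k}\delta_k^2-C\ell\rho^2\qquad\text{for all }\tau\in\mathcal T .$$
With (1), this proves part 1. It also shows that $\tau_0$ satisfies (1) for large $n$, which proves part 3.

Finally, apply Lemma A2 to squared differences of $S_h\mathcal T$ on the first half of the sample. It gives $\hat d\le2d_h+C\rho$ and $d_h\le2\hat d+C\rho$ for all pairs. Part 2 follows from part 1 with $k=0$. ∎

## S4 Proofs of Results in Section 3.2

Let $\mathcal A_D$ be generated by the second half of the sample, including its $\xi_i$, and by $X_1^h,\dots,X_n^h$. The outcome of Step 1 is $\mathcal A_D$-measurable.

**Proof of Lemma 2.** *Part 1.* Let $w_j$ be the Step 1 weights, set to zero if that program is infeasible. Let $\mathcal D$ be the class of differences of elements of $\mathcal T_L$. If $\hat\tau\in\mathcal T_L$, the expressions in (2) and (3) differ by $P_n\{w_j\Gamma^h_D(X^h,\xi)\}$, with $D=\tau-\hat\tau\in\mathcal D$. It suffices to bound this by $\eta$ for all $j$ and $D\in\mathcal D$.

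The class $\{\Gamma_D^h:D\in\mathcal D\}$ has size $\rho$. Apply Lemma A2 conditionally on $\mathcal A_D$, with $W_i=w_{ij}/\ell$. By (S1) and Markov's inequality, the deviation from the conditional mean is, with high probability, at most
$$C\ell\rho\big[h^\kappa\{P_nE(1+\xi^2\mid X^h)\}^{1/2}+\rho\big]\le C\ell\rho^2 .$$

The conditional mean is at most $\ell P_nT(X^h)$ in absolute value, where
$$T(y)=\sup_{D\in\mathcal D}\big|E\{\Gamma^h_D(y,\xi)\mid X^h=y\}\big| .$$
For each $y$, let $D_y$ attain the maximum over a finite $1/n$-net of $\mathcal D$. Lemma A3 applies to $\Gamma(y,t)=\Gamma_{D_y}^h(y,t)$, and with (S1) it gives $ET(X^h)\le Ch^{2\kappa}$. So $P_nT\le\rho^2$ with high probability. The total is at most $C\ell\rho^2\le\eta$.

*Part 2.* Truncate $w_j^u$ at $C\sqrt\ell$, which changes it by at most $1/n$ in $L_2$. Let $\bar w_j^u$ be the vector of its values at $X_1^u,\dots,X_n^u$. By Hoeffding's inequality, $c\le P_n(\bar w^u_j)^2\le C$ for all $j$, except with probability $2p\,e^{-cn/\ell^2}$. This probability tends to zero because $\eta\to0$. So $\bar w^u_j\in\mathcal W$.

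For $\tau\in\mathcal N$, both $\tau$ and $\hat\tau$ are within $C\ell\rho$ of $\tau_0$ in $d_h$. Apply Lemma 1 to each and subtract. Then apply Lemma A2 to the differences of $S_h\mathcal T$. The left side of (2) at $w=\bar w_j^h$ is at most
$$C\ell^2\rho^2+C\ell^{3/2}\rho^2\le\eta .$$
So Step 1 is feasible with value at most $C$. Under (D), part 1 completes the proof.

Under (L) we have $\tau_0,\hat\tau\in\mathcal T_L$. For $\tau\in\mathcal N\cap\mathcal T_L$, (S1) gives $d_0(\tau,\tau_0)\le d_h(\tau,\tau_0)+Ch^\kappa\le C\ell\rho$. The same argument with $u=0$ and the class $\mathcal T_L$ shows that $\bar w_j^0$ satisfies (3). So Step 2 is also feasible with value at most $C$. ∎

**Proof of Theorem 2.** For the $\sigma$-field $\mathcal A$ chosen below, put $m_i=E(\hat e_i\mid\mathcal A)$, $\varepsilon_i=\hat e_i-m_i$ and $D=\tau_0-\hat\tau$. Then $\varepsilon_i=\tilde\epsilon_i+D(X_i)-m_i$. The term $D(X_i)-m_i$ is bounded and conditionally uncorrelated with $\tilde\epsilon_i$. So the stated properties of the $\varepsilon_i$ follow from (A1) and independence across $i$. It remains to show that, with high probability and for all resolved $j$,
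$$|P_n(\hat w_jm)-(\beta_{0j}-\hat\beta_j)|\le2\eta,\qquad P_nm^2\le C\ell^2\rho^2 . \tag{S4}$$

*Case (L).* Let $\mathcal A$ be generated by $\mathcal A_D$ and $X_1,\dots,X_n$. The weights are $\mathcal A$-measurable, and $m_i=D(X_i)$. By Theorem 1, $\hat\tau\in\mathcal T_L$ and $\tau_0\in\mathcal N\cap\mathcal T_L$. Hence the final weights satisfy (3) at $\tau_0$, which is the first part of (S4). By (S1),
$$P_nm^2\le2\hat d(\tau_0,\hat\tau)^2+Ch^{2\kappa}P_n(1+\xi^2),$$
which gives the second part.

*Case (D).* Let $\mathcal A=\mathcal A_D$. By Lemma 2, the final weights are those of Step 1 with high probability. Condition on a second half of the sample for which part 1 of Theorem 1 holds. Then
$$m_i=S_hD(X_i^h)+b(X_i^h),\qquad b(y)=E\{D(X)\mid X^h=y\}-S_hD(y).$$
We claim that $E|b(X^h)|\le C\rho^2$.

To see this, add the noise one scale at a time. Put $h_{K+1}=0$ and $u_k=(h_k^2-h_{k+1}^2)^{1/2}$. With independent standard normal $\xi^{(k)}$, let
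$$V_{K+1}=X,\qquad V_k=V_{k+1}+u_k\xi^{(k)}e_1,\qquad F_k=S_{h_k}D .$$
Then $(X,V_k)$ has the law of $(X,X^{h_k})$, and $F_k=S_{u_k}F_{k+1}$. Each $V_k$ satisfies (D), since adding independent noise does not increase Hellinger distance. Telescoping gives
$$b(V_0)=\sum_{k=0}^KE\{F_{k+1}(V_{k+1})-F_k(V_k)\mid V_0\}.$$

The increment $V_0-V_k$ is independent of $(V_{k+1},V_k)$. So the $L_1$ norm of the $k$th term is at most that of $E\{F_{k+1}(V_{k+1})-F_k(V_k)\mid V_k\}$. Lemma A3 bounds the latter, with $\Gamma=\Gamma^{u_k}_{F_{k+1}}$. For $k<K$, Theorem 1 bounds the $L_2$ norm of $F_{k+1}(V_{k+1})-F_k(V_k)$ by $C2^{k/2}\ell\rho$. For $k=K$ we use boundedness. Therefore
$$E|b(X^h)|\le C\sum_{k<K}h^\kappa2^{-k\kappa}\big(2^{k/2}\ell\rho+h^\kappa\big)+Ch^\kappa n^{-\kappa}\le C\rho^2 .$$
The series converges because $\kappa>1/2$. This proves the claim.

By Markov's inequality, $P_n|b|\le\ell\rho^2$ with high probability. Then $|P_n(\hat w_jb)|\le\ell^2\rho^2\le\eta$ for all $j$ at once. Together with (2) at $\tau_0\in\mathcal N$, this gives the first part of (S4). The second part follows from $P_nm^2\le2\hat d(\tau_0,\hat\tau)^2+CP_n|b|$. ∎

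**Proof of Theorem 3.** Condition (4) says that $\ell^4\rho^2\sqrt{nq}\to0$. In particular $\eta\to0$. Use the $\mathcal A$-measurable versions of the weights and of $\hat{\mathcal G}$. If $\hat{\mathcal G}$ is empty, coverage is automatic. Otherwise condition on $\mathcal A$ and set
$$V_{ij}=\sqrt\ell\,\hat w_{ij}\varepsilon_i\quad(j\in\hat{\mathcal G}),\qquad T_0=\Big\|n^{-1/2}\sum_iV_i\Big\|_\infty,\qquad T=\sqrt{n\ell}\max_{j\in\hat{\mathcal G}}|\tilde\beta_j-\beta_{0j}| .$$

Since $\hat w_j\in\mathcal W$, Lemma A4 applies with $B=C\ell^{9/2}$. As $q\le n^{1/8}$, part (i) shows that the conditional law of $\Psi(T_0)$ is within $o(1)$ of the uniform law in Kolmogorov distance. By part (ii) and Theorem 2, with high probability,
$$|\Psi(T)-\Psi(T_0)|\le C\eta\sqrt{n\ell q}=o(1).$$

The bootstrap vector $\{\sqrt{n\ell}\,P_n(\zeta\hat w_j\hat e)\}_j$ is Gaussian with covariance $\hat\Sigma_{jk}=\ell P_n(\hat w_j\hat w_k\hat e^2)$. Bernstein's inequality and a union bound over $(j,k)$ give, with high probability,
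$$\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le C\ell^3\sqrt{(q+\ell)/n}+\ell^3P_n|\hat e^2-\varepsilon^2|\le C\ell^4\rho . \tag{S5}$$
The last step uses Theorem 2, $P_n\varepsilon^2\le C$ and the Cauchy–Schwarz inequality. For large $n$, (4) gives
$$\ell^4\rho q^2\le\ell^2n^{-1/4}q^{7/4}\le\ell^2n^{-1/32}.$$
By part (iii) of Lemma A4, $\sup_\alpha|\Psi(\sqrt\ell\,c^*_{1-\alpha})-(1-\alpha)|=o(1)$ with high probability.

The function $\Psi$ is strictly increasing on $[0,\infty)$. So coverage fails exactly when $\hat{\mathcal G}\ne\emptyset$ and $\Psi(T)>\Psi(\sqrt\ell\,c^*_{1-\alpha})$. By the preceding bounds, this event has probability $\alpha P(\hat{\mathcal G}\ne\emptyset)+o(1)$, uniformly in $\alpha$ and over $\mathcal P$. This proves part 1.

Under (A3), Lemma 2 gives $\hat{\mathcal G}=\mathcal G$ with high probability, hence exact coverage. With (S5) it also gives $\max_jP_n(\hat w_j^2\hat e^2)\le C$. A Gaussian union bound then gives $c^*_{1-\alpha}\le C\sqrt{\log(2|\mathcal G|/\alpha)}$. ∎

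## S5 Proof of the Result in Section 3.3

**Proof of Theorem 4.** We write $n$ for the total sample size, which affects only constants. We construct a model $P_0$ with $\beta_{02}=\theta\asymp\theta_n$, and a mixture of models with $\beta_{02}=0$, whose sample distributions are $o(1)$ apart in total variation. An honest interval then contains both $0$ and $\theta$ with $P_0$-probability at least $1-2\alpha-o(1)$. For part (b) we use random bumps as in Robins et al. (2009), placed along a hidden sparse direction.

*The models.* Under a reference law $Q$, let the following be independent:

* $x_1$, with density $\cos^2(\pi t/2)$ on $[-1,1]$;
* $x_2$, uniform on $[-1,1]$;
* $V=(x_3,\dots,x_p)^T$, standard normal;
* $R$, a uniform sign.

We specify each model by the density of $(X,R)$ with respect to $Q$. We set $Y=(2A-1)R$, with $A$ independent of $(X,R)$. Thus $g=0$ and $\tilde Y=2R$. Let $f_*(t)=\max\{-3,\min(t,3)\}/6$.

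The model $P_0$ has density $\pi_0=1+R(x_1+\theta x_2)/6$. Its link is $2f_*$ and its index is $(1,\theta,0,\dots,0)$.

For the alternatives, let $k=s-1$ and $\Delta=\delta k^{-1/2}1_S$, where $S$ is a $k$-subset of $\{3,\dots,p\}$. The index is $(1,0,\Delta)$, and we put $U=x_1+V^T\Delta$. Let $c_0>0$ be a small constant.

In case (a), take
$$\delta^2=c_0\theta_n,\qquad\omega=\tfrac16\max\{-1,\min(V^T\Delta,1)\},\qquad\theta=6E_Q\omega^2,$$
and the density $\pi=(1+x_2\omega)\{1+Rf_*(U)\}$.

In case (b), let $\psi$ be the $m$th derivative of a nonzero smooth function supported in $(0,1)$, where $m=m(\kappa)$ is chosen below. For signs $\sigma_i$, take
$$\delta=\frac1{\ell\sqrt n},\qquad\lambda=\Big(\frac{s\log p}{n^2}\Big)^{1/(4\kappa+1)},\qquad\gamma=c_0\lambda^\kappa,$$
$$\omega=\gamma\sum_{i\in\mathbb Z}\sigma_i\psi(U/\lambda-i),\qquad\theta=6\gamma^2\int\psi^2,$$
and the density $\pi=(1+x_2\omega)[1+R\{f_*(U)+\omega\}]$.

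In both cases $\theta\asymp\theta_n$, and $|\omega|\le1/6$ for large $n$. Since $\omega$ does not depend on $(x_2,R)$, the function $\pi$ is a probability density.

*Membership in $\mathcal P_\kappa^\cap$.* Each covariate density lies in $[5/6,7/6]$ relative to $Q$, and $|E(R\mid X)|\le2/3$. This gives (A1).

As a function of $x_1$, $\omega$ is constant in case (a). In case (b) its increments are at most $C\gamma\min(1,|t|/\lambda)\le C|t|^\kappa$. This gives (L). It also gives (D), because the square root of the $Q$-density of $x_1$ is Lipschitz with compact support.

For (A3), take $I=[-1/4,1/4]$, and let $\nu$ be the $Q$-law of $Z$ given $|Z^T\beta_{0,-1}|\le1/4$. This event has probability tending to one, so (A3)(a) holds. Every unit projection of $Z$ contains an independent uniform or normal summand with coefficient at least $1/\sqrt2$ in absolute value, so (c)(i) holds. On $I$ the link is $t/3+o(1)$, so a multiple of a fixed nonnegative bump satisfies (A3)(b).

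*A common reduction.* Let $\bar\pi=(1+x_2\omega)\{1+R(x_1/6+\omega)\}$. In case (a), $\bar\pi=\pi$ unless $|V^T\Delta|>1$, an event of probability $o(1/n)$. In case (b), $|\bar\pi-\pi|\le C|V^T\Delta|$ and both are bounded below, so their Hellinger distance is $O(\delta)=o(n^{-1/2})$. We may therefore replace $\pi$ by $\bar\pi$. Direct expansion gives
$$\bar\pi-\pi_0=\omega\{x_2+R(1+x_1x_2/6)\}+(\omega^2-\theta/6)Rx_2 . \tag{S6}$$
For two independent draws $\bar\pi,\bar\pi'$ from the prior, put $J=E_Q\{(\bar\pi-\pi_0)(\bar\pi'-\pi_0)/\pi_0\}$. The chi-square divergence of the mixture from $P_0^n$ equals $E(1+J)^n-1\le Ee^{nJ}-1$. It remains to show $Ee^{nJ}\le1+o(1)$.

*Case (a).* Draw $S$ uniformly. Both $\omega$ and $\omega^2-\theta/6$ are centered functions of $V^T\Delta$, with standard deviation at most $\delta$, and are independent of $(x_1,x_2,R)$. Functions of two jointly normal variables have absolute correlation at most that of the variables, as the Hermite expansion shows. So (S6) gives $|J|\le C\delta^2|S\cap S'|/k$. For small $c_0$,
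$$Ee^{nJ}\le E\,p^{|S\cap S'|/4}\le\Big(1+\frac{kp^{1/4}}{p-2}\Big)^k\to1 .$$
Here we bounded the hypergeometric moment generating function by the binomial one (Hoeffding, 1963, Theorem 4) and used $k^2\le p^{2/3}$.

*Case (b).* The fraction of $k$-subsets that meet a given one in more than $k/2$ points is at most $2^k\{k/(p-2)\}^{k/2}$. For large $p$, a greedy choice therefore gives at least $p^{s/8}$ subsets with pairwise intersections of size at most $k/2$. Draw $S$ uniformly from this family, and draw the signs independently and uniformly.

Suppose first that $S\ne S'$. Given $(x_1,x_2,R,V^T\Delta')$, the variable $U$ is normal with variance at least $3\delta^2/4$. As functions of $U$, both $\omega$ and $\omega^2-\theta/6$ are $m$th derivatives of functions bounded by $C\lambda^m$. For $\omega$ this holds by the choice of $\psi$. For $\omega^2-\theta/6$ it holds because this function is $\lambda$-periodic with mean zero. Integrating by parts $m$ times against the normal density gives $|J|\le C(\lambda/\delta)^m$. Now
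$$\lambda/\delta\le\ell\,n^{1/2-3/(8\kappa+2)},$$
and the exponent is negative because $\kappa<1/2$. Choose $m$ so that $|J|\le Cn^{-2}$.

Suppose next that $S=S'$. Let $v_i=Q(i\le U/\lambda<i+1)$, so that $v_i\le\lambda$ and $\sum_iv_i=1$. The bumps have disjoint supports, so (S6) gives
$$J=\sum_i\{\sigma_i\sigma_i'B_{1i}+(\sigma_i+\sigma_i')B_{2i}\}+O(\gamma^4),\qquad|B_{1i}|+|B_{2i}|\le C\gamma^2v_i ,$$
where $B_{1i},B_{2i}$ do not depend on the signs. The summands are independent and centered. Also $n\lambda\ge1$, because $\kappa\ge1/4$. Hoeffding's lemma gives
$$E(e^{nJ}\mid S=S')\le\exp(Cn^2\gamma^4\lambda+Cn\gamma^4)\le\exp(Cc_0^4s\log p),$$
with $C$ not depending on $c_0$.

Combining the two possibilities,
$$Ee^{nJ}\le e^{C/n}+p^{-s/8+Cc_0^4s}\to1$$
for small $c_0$. This completes the proof. ∎
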